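\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=52pc,textwidth=35pc]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\T}{\mathcal T}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\title{Multinomial tables and the equivalence classes\\ of finite analytic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tree representations of an arbitrary real-analytic family of positive distributions on a finite set. A statistic can serve as a root floret when it is a cut, that is, when its marginal and the corresponding conditional distribution vary independently. We classify all models with two cuts. Given their common part, the distribution of one cut influences that of the other only through the row and column sums of independent multinomial tables with free margins. For complete models, whose distributions span the ambient space, it follows that two distinct indecomposable root florets are independent or are the binomial margins of a $2\times2$ table. The maximal trees of a complete model are therefore connected by swaps and by reversals of such tables. They share one interpolating polynomial if one of them has no binomial floret. As an application we determine the equivalence classes of binary logistic Bayesian networks.
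\end{abstract}

\section{Introduction}

A discrete statistical model can often be drawn as an event tree in several ways, and a causal reading of one tree is credible only if it survives in the others. For Bayesian networks the alternative graphs form a Markov equivalence class \cite{amp,chickering}. For staged trees, G\"orgen and Smith \cite{gs} introduced the interpolating polynomial and the swap and resize operators. G\"orgen, Bigatti, Riccomagno and Smith \cite{gbrs} computed the nested representations of that polynomial by recursively finding candidate root florets. Duarte, Marigliano and Sturmfels \cite{dms} gave a test for equivalence.

In all of this work each stage carries an unrestricted probability vector. The method of \cite{gbrs} is offered there as a pattern for other families, and many useful models do have restricted florets, such as logistic regressions, truncated counts or latent class models. The difficulty with these is that a second representation need not use the same kind of local distributions as the first.

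We treat this problem for all real-analytic families of positive distributions on a finite set. We ask of a tree only that each floret vary independently of everything below it. Our main result, Theorem~\ref{thm:main}, describes exactly when two statistics are both possible root florets. Although no algebraic structure is assumed, any influence of one distribution on the other must pass through multinomial tables whose margins are unconstrained. For complete models, Theorem~\ref{thm:class} deduces that two moves connect all maximal trees. One swaps independent florets and the other applies Bayes' rule to a $2\times2$ table.

Cuts are due to Barndorff-Nielsen \cite{bn}, and were studied in natural exponential families in \cite{bnk}. The closest earlier result we know is that of Bar-Lev et al.\ \cite{barlev}. They classify the natural exponential families in which the variance of each coordinate depends only on its own mean, which corresponds to each coordinate being a cut. Of their six irreducible types, only the multinomial has finite support. We assume finite support, but the model need not be an exponential family and the cuts may have any dimension. The integer-valued functions in our proof resemble the jump counters that Kr\"uhner and Larsson \cite{kl} found for affine processes on compact sets.

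That free margins allow a table to be reversed is familiar from case-control studies \cite{pp}. Our result is a converse. Geiger and Heckerman \cite{gh} require independent parameters in every variable order, and report knowing only the multinomial and Gaussian examples. For two finite variables, Theorem~\ref{thm:main} describes the analytic families with the variation independence this requires. Other work identifies causal order by prescribing the family in both directions, as surveyed in \cite{ni}, or by giving the mechanisms independent priors \cite{guo}. We do neither.

\section{Cuts and nested representations}

\subsection{Models, scores and cuts}

\begin{definition}[Models]
A \emph{model} on a finite set $\Omega$ is a real-analytic map $\theta\mapsto p_\theta$ from a connected real-analytic manifold $\Theta$ to the strictly positive distributions on $\Omega$. It is \emph{complete} if the $p_\theta$ span $\R^\Omega$. A property holds for \emph{generic} $\theta$ if it holds outside a proper analytic subset of $\Theta$.

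A \emph{component} is a vector-valued analytic function $\xi$ of the distribution. Its \emph{rank} is the generic rank of $\theta\mapsto\xi(p_\theta)$. Components $\xi_1,\dots,\xi_m$ are \emph{variation independent} if the rank of $(\xi_1,\dots,\xi_m)$ is the sum of their ranks.
\end{definition}

A rank is the dimension of a range, so it depends only on the set of distributions. Components with separate parameters are variation independent. Conversely, by the constant rank theorem, the joint range of variation independent components is the product of their ranges near a generic point. Functions of the individual components are again variation independent. Completeness passes to marginal models, to conditional models, and to nonempty open subsets of $\Theta$.

We identify a statistic $X$ with the partition of $\Omega$ it induces, and write $L(X)$ for the space of real functions of $X$. We write $W\le X$ if $L(W)\subseteq L(X)$. The \emph{common part} $X\wedge Y$ is defined by $L(X\wedge Y)=L(X)\cap L(Y)$. It is \emph{trivial} if this space consists of the constants. Conditional expectation given $X$ is denoted $\E^X$. It is the orthogonal projection onto $L(X)$ in $L^2(p_\theta)$. Linear spans are denoted $\spn{\cdot}$.

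\begin{definition}[Cuts]
A statistic $X$ is a \emph{cut} if its marginal distribution $p(x)$ and the conditional distribution $p(\omega\mid x)$ are variation independent.
\end{definition}

The \emph{score space} $V=V_\theta$ is spanned by the constant function $1$ and the partial derivatives of $\log p_\theta$. We identify its centred elements with tangent directions of the model. Let $\Pi$ be the orthogonal projection onto $V$.

\begin{lemma}\label{lem:cut}
The following are equivalent:
\begin{enumerate}
\item $X$ is a cut;
\item $\E^XV\subseteq V$ for generic $\theta$;
\item $\Pi L(X)\subseteq L(X)$ for generic $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the direction $u$, the derivatives of $\log p(x)$ and $\log p(\omega\mid x)$ are $\E^Xu$ and $u-\E^Xu$. So the ranks add if and only if the inclusion $V\subseteq \E^XV\oplus(1-\E^X)V$ is generically an equality. This is the second condition. The second and third conditions both say that $\Pi$ and $\E^X$ commute.
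\end{proof}

\begin{corollary}\label{cor:cuts}
\leavevmode
\begin{enumerate}
\item The common part of two cuts is a cut.
\item The successive conditional distributions along a chain of cuts are variation independent.
\item If $X$ is a cut and $W\le X$, then $W$ is a cut of the model if and only if it is a cut of the marginal model of $X$.
\end{enumerate}
\end{corollary}

\begin{proof}
The intersection of two $\Pi$-invariant spaces is invariant. Along a chain, the differences of successive conditional expectations decompose $V$ into orthogonal subspaces. Finally, the marginal model has score space $\E^XV=V\cap L(X)$, and $\E^WV=\E^W\E^XV$.
\end{proof}

\subsection{Nested representations}

We regard the vertices of an event tree as events. The root is $\Omega$ and the leaves are the singletons. The \emph{floret} at an inner vertex $v$ is the partition of $v$ into its two or more children. The edge from $v$ to $w$ is labeled by the function $\theta\mapsto p_\theta(w\mid v)$. Treating distinct labels as indeterminates, we define the \emph{interpolating polynomial} as in \cite{gs,gbrs}: it is the sum, over root-to-leaf paths, of the products of their labels.

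\begin{definition}[Nested representations]
An event tree is a \emph{nested representation} of a model if the floret at each inner vertex $v$ is a cut of the conditional model $p_\theta(\cdot\mid v)$. A cut is \emph{prime} if it is minimal among nontrivial cuts. A nested representation is \emph{maximal} if all its florets are prime.
\end{definition}

By Corollary~\ref{cor:cuts}, whether a floret is prime depends only on its own family of distributions. A floret that is not prime can be split along a coarser cut, which is the analogue of a resize. So every nested representation can be refined to a maximal one.

\begin{example}
A square-free staged tree is a nested representation of its model, because no stage occurs below itself. So is a Bayesian network with separately parametrized local families, unfolded along a topological order.
\end{example}

\section{Models with two cuts}

\begin{definition}[Margins of a table]
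Let $c=(c_{ij})$ be a nonnegative matrix with entries summing to one. Assume that it has at least two rows and two columns, none of them zero. Two random vectors $S=(S_i)$ and $T=(T_j)$ are the \emph{margins of the table $c$ with $n$ trials} if
\begin{equation}\label{eq:table}
\E\big[\alpha^S\beta^T\big]=\Big(\sum_{i,j}c_{ij}\alpha_i\beta_j\Big)^n,
\qquad\text{where }\alpha^S=\prod_i\alpha_i^{S_i}.
\end{equation}
\end{definition}

Thus $S$ and $T$ are distributed as the row and column sums of a multinomial table. The cell counts need not be observed. For $n\ge1$ the table is recovered from
\begin{equation}\label{eq:cells}
c_{ij}=\operatorname{Cov}(S_i,T_j)/n+\E[S_i]\,\E[T_j]/n^2 .
\end{equation}

\begin{example}\label{ex:tables}
Suppose that $(S,T)$ is observed, and that $c$ ranges over an analytic family closed under rescaling rows and columns and renormalizing. The law of $S$ depends only on the row sums of $c$, and the law of $T$ given $S$ only on its normalized rows. So $S$ is a cut, and likewise $T$.

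For $n=1$ this covers any model that restricts only the odds ratios of a two-way table. A $2\times2$ table with one zero cell describes two ways of splitting a floret with three edges. For $n=2$, the genotypes at two linked loci under random mating are an example, with $c$ the table of haplotype frequencies.
\end{example}

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be statistics of a model and let $Z=X\wedge Y$. Then $X$ and $Y$ are both cuts if and only if there are $k\ge0$, vector-valued functions $S=(S^1,\dots,S^k)$ of $X$ and $T=(T^1,\dots,T^k)$ of $Y$, and nonzero functions $n_1,\dots,n_k$ of $Z$ with values in $\{0,1,2,\dots\}$, for which the following hold.
\begin{enumerate}
\item[(a)] For every $\theta$ and given $Z=z$, the pairs $(S^l,T^l)$ are independent, and $(S^l,T^l)$ are the margins of a table $c^l(\theta)$ with $n_l(z)$ trials. The tables do not depend on $z$. Moreover,
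\[
X\ind T\mid(S,Z)\qquad\text{and}\qquad Y\ind S\mid(T,Z).
\]
\item[(b)] The margins are \emph{free}: for generic $\theta$, all the functions $S^l_i-\E^ZS^l_i$ and $T^l_j-\E^ZT^l_j$ lie in $V$.
\item[(c)] Put $f=p(x\mid s,z)$ and $g=p(y\mid t,z)$, and define $h$ by
\begin{equation}\label{eq:factor}
p(\omega)=p(z)\cdot f\cdot g\cdot p(s,t\mid z)\cdot h(\omega).
\end{equation}
Then the four components $p(z)$, $f$, $g$ and $(c^1,\dots,c^k,h)$ are variation independent.
\end{enumerate}
If these conditions hold and the model is complete, then $h=p(\omega\mid x,y)$. That is, $X$, $S$, $T$, $Y$ form a Markov chain given $Z$.
\end{theorem}

Condition (b) says that the rows and columns of each table can be rescaled, locally, without leaving the model. By (c), the remaining parts $f$ and $g$ of the two marginals are separate factors of the likelihood whichever cut is placed first.

The last statement needs completeness, since in a model with a single distribution every statistic is a cut. The theorem needs a finite sample space, as the bivariate Gaussian family shows.

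\section{From cuts to tables}

We first show that two cuts force an exponential family to lie inside the model. We then identify that family by factorizing generating polynomials. In the first two subsections $X\wedge Y$ is trivial, and we write $P=\E^X$ and $Q=\E^Y$. Thus $(PQ)^r$ and $(QP)^r$ converge to the expectation $\E$. The appendix collects this and other standard facts.

\subsection{Exponential tilts}

Let $p$ be a positive distribution. Let $A\subseteq L(X)$ and $B\subseteq L(Y)$ be linear spaces containing the constants. We call $(A,B)$ a \emph{closed pair} for $p$ if
\begin{equation}\label{eq:closed}
\varphi(b):=\log P(e^b)\in A\quad\text{for all }b\in B,\qquad
\psi(a):=\log Q(e^a)\in B\quad\text{for all }a\in A.
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $X$ and $Y$ be cuts with trivial common part. For every $\theta$ in some nonempty open set, there is a closed pair $(A,B)$ for $p_\theta$ with
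\[
A+B\subseteq V,\qquad PQV\subseteq PB,\qquad QPV\subseteq QA .
\]
\end{lemma}

\begin{proof}
We work near a generic point. There the model is a manifold, and it is the product of its marginal and conditional families, both for $X$ and for $Y$. We index score spaces by distributions. The functions $\log p(x)+\text{const}$ form a submanifold $F$ of $L(X)$ with tangent spaces $V_p\cap L(X)$. Define $G\subseteq L(Y)$ in the same way.

We claim that if $p$ and $p'$ have the same conditional distribution given $X$, then
\begin{equation}\label{eq:gauss}
V_p\cap L(Y)=V_{p'}\cap L(Y).
\end{equation}
The two distributions have the same operator $P$. They also have the same space $(1-P)V$, which is the tangent space of the conditional family. So for $b\in V_{p'}\cap L(Y)$ we have $b-Pb\in V_p$. Applying the operator $Q$ of $p$ gives $b-QPb\in V_p$. Since $V_p$ is invariant under $QP$, it follows that $b-(QP)^rb\in V_p$ for all $r$. In the limit, $b-\E b\in V_p$. Exchanging $p$ and $p'$ proves \eqref{eq:gauss}.

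The \emph{Gauss map} of a submanifold sends a point to its tangent space. Choose $p$ in the dense open set where the Gauss maps of $F$ and $G$ have locally constant rank. By Lemma~\ref{lem:gauss}, their local fibres are open pieces of affine spaces $\log p(x)+A$ and $\log p(y)+B$. The spaces $A$ and $B$ contain the constants and lie in $V$.

Now change the $X$-marginal of $p$ slightly within its family, and keep the conditional distribution. By \eqref{eq:gauss}, $\log p(y)$ changes by an element of $B$. If the new marginal is proportional to $p(x)e^a$ with $a\in A$ small, this change is $\psi(a)$ up to a constant. By analyticity, $\psi(a)\in B$ for all $a\in A$. Differentiating along an arbitrary curve of $X$-marginals gives $QPV\subseteq B$. Applying \eqref{eq:range} to $U=QV$, we get $PQV=PQPQV\subseteq PB$. The other assertions are symmetric.
\end{proof}

\subsection{The classification of closed pairs}

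\begin{proposition}\label{prop:closed}
Let $X\wedge Y$ be trivial and let $(A,B)$ be a closed pair for $p$. Then there are vectors $S=(S^1,\dots,S^k)$ with entries in $A$ and $T=(T^1,\dots,T^k)$ with entries in $B$, where $k\ge0$, such that under $p$:
\begin{enumerate}
\item the pairs $(S^l,T^l)$ are independent, and each consists of the margins of a table of rank at least two with a positive number of trials;
\item $X\ind T\mid S$ and $Y\ind S\mid T$;
\item $PB\subseteq\spn{1,S}$ and $QA\subseteq\spn{1,T}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $\dim A+\dim B$. Each statement below has a counterpart with the roles of $X$ and $Y$ exchanged, and we use both.

A \emph{tilt} is a distribution proportional to $pe^{a+b}$ with $a\in A$ and $b\in B$. Its conditional expectation given $X$ depends only on $b$ and is denoted $P_b$. We define $Q_a$ likewise. The pair $(A,B)$ is closed for every tilt. For $v\in B$,
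\begin{equation}\label{eq:deriv}
P_bv=D\varphi(b)v\in A,\qquad \log P_b(e^v)=\int_0^1P_{b+\tau v}\,v\;d\tau .
\end{equation}
The $X$-marginal of a tilt is proportional to $p(x)e^{a+\varphi(b)}$. So by adjusting $a$ we can vary $b$ freely while keeping this marginal fixed.

Let $A'$ be the span of all the $P_bB$, and $B'$ the span of all the $Q_aA$. By \eqref{eq:deriv}, $(A',B')$ is a closed pair. By \eqref{eq:range}, $PB=PQPB\subseteq PB'$. So the proposition for $(A',B')$ implies the proposition for $(A,B)$, and we may assume that
\begin{equation}\label{eq:reduced}
A=\spn{P_bB: b\in B},\qquad B=\spn{Q_aA:a\in A}.
\end{equation}
If one of these spaces consists of the constants, then so does the other, and we take $k=0$. Assume otherwise.

\medskip\noindent
\emph{Step 1: if $u\in A$ is nonconstant, then $Q_au$ is nonconstant for generic $a$.}
If not, then $Q_au$ is constant for all $a$. Under every tilt and for all $v\in B$ we then have
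\[
\operatorname{Cov}(u,P_bv)=\operatorname{Cov}(u,v)=\operatorname{Cov}(Q_au,v)=0 .
\]
Vary $b$ with the $X$-marginal fixed. By \eqref{eq:reduced}, $u$ is uncorrelated with all of $A$, and so it is constant.

\medskip\noindent
\emph{Step 2: $A$ or $B$ contains a nonconstant integer-valued function.}
Suppose not. By \eqref{eq:reduced}, under some tilt $QP$ has a centred eigenfunction $v\in B$ with eigenvalue $\lambda\ne0$. Work under this tilt, put $u=Pv$, and consider the entire functions
\[
m_x(\zeta)=\E[e^{\zeta v}\mid X=x].
\]
For real $\zeta$ the function $x\mapsto m_x'(\zeta)/m_x(\zeta)$ lies in $A$. By analytic continuation, so does its residue at any complex point. This residue is the order of vanishing of $m_x$. It is an integer, so by assumption it does not depend on $x$.

Thus the $m_x$ all have the same zeros. They have order at most one, so by Hadamard's factorization theorem their ratios are exponentials of affine functions. Comparing values and derivatives at $0$ shows that $e^{-\zeta u(x)}m_x(\zeta)$ does not depend on $x$. Hence $v-u$ is independent of $X$. In the same way, $u-Qu=u-\lambda v$ is independent of $Y$.

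By the first independence, $v$ is maximal exactly where $u$ and $v-u$ are both maximal. So $u-\lambda v$ is constant on the event $\{v=\max v\}$, which is determined by $Y$. By the second independence it is constant everywhere. Then $v\in L(X)\cap L(Y)$, a contradiction.

\medskip\noindent
\emph{Step 3: count vectors.}
Let $n$ be the least value of $\max u-\min u$ among nonconstant integer-valued functions $u\in A\cup B$. A \emph{count vector} is an unordered family of nonconstant functions with values in $\{0,1,2,\dots\}$ and with sum $n$, all in $A$ or all in $B$. For a minimizing $u$, the pair $(u-\min u,\max u-u)$ is an example.

Each entry of a count vector takes the values $0$ and $n$. Where one entry equals $n$, the others vanish. So the entries are linearly independent, and there are finitely many count vectors. The entries also generate the extreme rays of the cone of nonnegative functions in their span. Hence a count vector is determined by its span.

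Let $S$ be a count vector in $A$. We claim that there is a count vector $T=S^*$ in $B$ such that for all $a$,
\begin{equation}\label{eq:branch}
Q_a(\alpha^S)=\prod_j\chi_j(\alpha)^{T_j}.
\end{equation}
Here the $\chi_j$ are linear forms, depending on $a$, whose coefficients are nonnegative and sum to one.

First let $a$ be generic. For each value $y$, the left side is a homogeneous polynomial $H_y(\alpha)$ of degree $n$ with $H_y(1,\dots,1)=1$. By Step 1 these polynomials are not all equal. Factorize them over $\mathbb C$ as
\[
H_y=\kappa_y\prod_j\chi_j^{T_j(y)},
\]
where the $\chi_j$ are irreducible and pairwise nonproportional, and each divides some $H_y$. For positive $\alpha$ the function $y\mapsto\log H_y(\alpha)$ lies in $B$. So any linear functional $\ell$ that vanishes on $B$ satisfies $\sum_j\ell(T_j)\,d\chi_j/\chi_j=0$. The terms have poles on distinct hypersurfaces, so $\ell(T_j)=0$. Thus $T_j\in B$.

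Now $\sum_jT_j\deg\chi_j=n$, and some $T_j$ is nonconstant. By the minimality of $n$, a nonconstant $T_j$ takes the value $n$ and has $\deg\chi_j=1$. At such a point the other exponents vanish, so none of them is constant. Hence $T$ is a count vector. At a point $y_j$ with $T_j=n$ we have $H_{y_j}=\kappa_{y_j}\chi_j^n$. We may therefore scale $\chi_j$ so that
\[
\chi_j(\alpha)=\frac1n\sum_i\alpha_i\,(Q_aS_i)(y_j),
\]
and then all $\kappa_y$ equal one. There are finitely many count vectors, so one $T$ occurs for a somewhere dense set of values $a$. With this formula for $\chi_j$, both sides of \eqref{eq:branch} are analytic in $a$. The claim follows.

We also have
\begin{equation}\label{eq:star}
\spn{S^*}=\spn{Q_a\spn S: a\in A}.
\end{equation}
Differentiating \eqref{eq:branch} at $\alpha=(1,\dots,1)$ shows that the right side lies in the left. Conversely, by \eqref{eq:deriv} the right side contains $\sum_jT_j\log\chi_j(\alpha)$ for all positive $\alpha$. For a suitable $a$ the $\chi_j$ are nonproportional, so their logarithms are linearly independent. Hence the right side contains each $T_j$.

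\medskip\noindent
\emph{Step 4: one table.}
The map $*$ acts on a finite set and alternates between $A$ and $B$. So some count vector $S$ in $A$ returns to itself after $2r$ applications, for some $r\ge1$. By \eqref{eq:star}, $\spn S$ is invariant under $(P_bQ_a)^r$ for every tilt. On $L(X)$ the operator $P_bQ_a$ is a polynomial in its $r$th power, so it also preserves $\spn S$. Hence $\spn{S^{**}}\subseteq\spn S$. By \eqref{eq:star}, $*$ preserves inclusions of spans. Going round the cycle gives $S^{**}=S$.

Put $T=S^*$. Under every tilt we now have \eqref{eq:branch} and also $P(\beta^T)=\prod_i\rho_i(\beta)^{S_i}$, with linear forms $\rho_i$ of the same kind. Compose these identities repeatedly and evaluate at a point where $S_1=n$. This shows that $(PQ)^m(\alpha^S)$ is there the $n$th power of a linear form whose coefficients are a probability vector. Letting $m\to\infty$ gives $\E[\alpha^S]=(\sum_i\pi_i\alpha_i)^n$ for a probability vector $\pi$. Therefore
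\[
\E[\alpha^S\beta^T]=\Big(\sum_i\pi_i\alpha_i\rho_i(\beta)\Big)^n .
\]
So under every tilt, $S$ and $T$ are the margins of a table with $n$ trials.

\medskip\noindent
\emph{Step 5: the table splits off.}
Under a given tilt, let $A_2$ be the orthogonal complement of $\spn S$ in $A$, and $B_2$ that of $\spn T$ in $B$. Their elements are centred. Since $Q\spn S\subseteq\spn T$ and $P\spn T\subseteq\spn S$, taking adjoints gives $PB_2\subseteq A_2$ and $QA_2\subseteq B_2$. We will show that
\begin{equation}\label{eq:third}
\E[t\,v\,b]=0\qquad\text{for centred }t\in\spn T,\ v\in B_2,\ b\in B .
\end{equation}

Let $t\in\spn T$, $v\in B_2$ and $u\in A_2$. The function $P(tv)-Pt\cdot Pv$ is the derivative of $Pt$ as we tilt in the direction $v$. It therefore lies in $\spn S$ and is orthogonal to $u$. This gives the first equality in
\[
\E[t\cdot v\cdot Qu]=\E[Pt\cdot Pv\cdot u]=\E[QPt\cdot v\cdot Qu].
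\]
The second is the symmetric statement, applied to $Pt$, $u$ and $v$. Iterating replaces $t$ by $\E t$ in the limit. So \eqref{eq:third} holds for $b\in QA_2$.

Now vary $a$ with the $Y$-marginal fixed. This changes neither $B_2$ nor the left side of \eqref{eq:third}. By \eqref{eq:reduced}, the spaces $QA_2$ obtained in this way span $B_2$. So \eqref{eq:third} holds for $b\in B_2$.

Finally let $b\in\spn T$. Tilting in the direction $v$ leaves the mean of $T$ unchanged to first order. The law of $T$ stays multinomial, so it too is unchanged to first order. Hence $\E[tb\cdot v]=0$, and \eqref{eq:third} is proved.

We deduce that $\hat B=B_2\oplus\R$ does not depend on the tilt. Fix $w\in B$, and move the $Y$-marginal along a curve of tilts with score $b$. Write $w=t_\tau+v_\tau$ with $t_\tau\in\spn T$ and $v_\tau$ in the current $B_2$. Differentiating $\E[tv_\tau]=0$ for $t\in\spn T$ gives $\E[tv_\tau b]+\E[t\dot v_\tau]=0$. By \eqref{eq:third}, $\dot v_\tau$ is orthogonal to the centred elements of $\spn T$. But $\dot v_\tau=-\dot t_\tau\in\spn T$, so $\dot v_\tau$ is a constant function, as required. Likewise $\hat A=A_2\oplus\R$ does not depend on the tilt.

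\medskip\noindent
\emph{Step 6: induction.}
We have $P_b\hat B\subseteq\hat A$ and $Q_a\hat A\subseteq\hat B$ for all $a$ and $b$. So $(\hat A,\hat B)$ is a smaller closed pair by \eqref{eq:deriv}. Let $\hat S$ and $\hat T$ be the vectors it provides. We check that $(S,\hat S)$ and $(T,\hat T)$ have the three properties.

Under every tilt, $\spn{S,T}$ is uncorrelated with $\hat A+\hat B$. The mixed second derivatives of their joint cumulant generating function therefore vanish identically. So under $p$ the pair $(S,T)$ is independent of the family of all functions in $\hat A+\hat B$. It follows that tilting only rescales the rows and columns of the table of $(S,T)$. If this table had rank one, $S$ and $T$ would be independent under every tilt. Then $Q_aS_i\in\spn T$ would always be constant, contrary to Step 1. This proves the first property.

For $\hat s\in\spn{\hat S}$ we have $Q(e^{\hat s}\alpha^S)=Q(e^{\hat s})\cdot Q_{\hat s}(\alpha^S)$. The first factor is a function of $\hat T$ by induction, and the second is a function of $T$ by \eqref{eq:branch}. This proves the second property. The third follows from $PB=P\spn T+P\hat B$.
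\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For a direction $u$, the derivatives of $\log p(z)$, $\log p(s\mid z)$ and $\log f$ are the three terms of
\begin{equation}\label{eq:three}
\E^Xu=\E^Zu+(\E^{S,Z}-\E^Z)u+(\E^X-\E^{S,Z})u .
\end{equation}
Under (a), the middle term is the score of a product of multinomials. So it is a linear combination of the $S^l_i-\E^ZS^l_i$, and under (b) it lies in $V$.

\medskip\noindent
\emph{Sufficiency.}
By (c), some direction changes $p(z)$ as $u$ does and fixes the other three components. By \eqref{eq:factor}, its score is the first term of \eqref{eq:three}. The same argument for $f$ shows that the third term lies in $V$. So $X$ is a cut by Lemma~\ref{lem:cut}, and likewise $Y$.

\medskip\noindent
\emph{Necessity of (a) and (b) when $Z$ is trivial.}
Apply Lemma~\ref{lem:tilt} and Proposition~\ref{prop:closed}. For each $\theta$ in an open set we obtain $(S,T)$ satisfying (a) and (b) at $\theta$, with tables of rank at least two, and with
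\begin{equation}\label{eq:link}
\E^X\E^YV\subseteq\spn{1,S},\qquad \E^Y\E^XV\subseteq\spn{1,T}.
\end{equation}
The entries of $S$ and $T$ are integer-valued, so there are countably many possibilities. By Baire's theorem one of them occurs on a somewhere dense set. Fix it, and define $c^l(\theta)$ on all of $\Theta$ by \eqref{eq:cells}.

The joint generating function prescribed by (a), the conditional independences and \eqref{eq:link} are analytic identities in $\theta$. So they hold everywhere. Condition (b) is the vanishing of certain minors, so it holds generically. By \eqref{eq:table}, $(c^l_{ij})^{n_l}$ is the probability of the event $\{S^l_i=T^l_j=n_l\}$, which is always zero or always positive. Since $\Theta$ is connected, $c^l_{ij}$ stays nonnegative. The tables have rank at least two for generic $\theta$.

\medskip\noindent
\emph{Necessity of (a) and (b) in general.}
Let $\Omega_z$ be the event $\{Z=z\}$. On $\tilde\Omega=\prod_z\Omega_z$ consider the model $\bigotimes_zp_\theta(\cdot\mid z)$, which draws one independent observation $\omega_z$ from each $\Omega_z$. The statistics $\tilde X=(X(\omega_z))_z$ and $\tilde Y=(Y(\omega_z))_z$ are cuts of it. Their common part is trivial, because a function of both is constant in each coordinate. The previous case gives $\tilde S$, $\tilde T$, tables $c^l$ and numbers of trials $\tilde n_l$.

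Since $Z$ is a cut, the centred scores of this model are the sums $\sum_zu(\omega_z)$ with $u\in V$ and $\E^Zu=0$. Each entry of $(\tilde S,\tilde T)$ is such a sum plus a constant. It is also integer-valued with minimum zero. Subtracting from $u$ its minimum on each $\Omega_z$, we can write
\[
\tilde S=\sum_zS(\omega_z),\qquad \tilde T=\sum_zT(\omega_z).
\]
Here $S$ and $T$ are functions of $X$ and $Y$ with nonnegative integer entries, and they satisfy (b). By independence of the coordinates,
\[
\prod_z\E[\alpha^S\beta^T\mid Z=z]=\prod_lW_l^{\tilde n_l},
\qquad W_l=\sum_{i,j}c^l_{ij}\alpha^l_i\beta^l_j .
\]
For generic $\theta$ the bilinear forms $W_l$ have rank at least two, so they are irreducible. Each factor on the left is therefore $\prod_lW_l^{n_l(z)}$, where $n_l(z)=\sum_iS^l_i$ does not depend on $\theta$. By continuity this holds for all $\theta$.

Next, $\prod_z\E[\alpha^S\mid Y=y_z]$ is a function of $\tilde T$. Changing one coordinate $y_z$ at a time shows that $\E[\alpha^S\mid Y]$ is a function of $(T,Z)$. With the symmetric statement, this proves (a).

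We record one more consequence:
\begin{equation}\label{eq:noeffect}
u\in V\cap L(X),\quad \E^{S,Z}u=0\quad\Longrightarrow\quad \E^Yu=0 .
\end{equation}
Indeed, $\tilde u=\sum_zu(\omega_z)$ is a score in $L(\tilde X)$ that is orthogonal to $\spn{1,\tilde S}$. By \eqref{eq:link},
\[
\E\big[(\E^{\tilde Y}\tilde u)^2\big]=\E\big[\tilde u\cdot\E^{\tilde X}\E^{\tilde Y}\tilde u\big]=0 .
\]
But $\E^{\tilde Y}\tilde u$ is the sum of the independent centred terms $(\E^Yu)(\omega_z)$, so each of them vanishes.

\medskip\noindent
\emph{Necessity of (c).}
Since $X$ and $Z$ are cuts, all three terms of \eqref{eq:three} lie in $V$. In particular $(S,Z)$ is a cut. Let $u_f$ be the third term. As a direction, it changes $f$ as $u$ does and fixes $p(z)$. It fixes $g$ by \eqref{eq:noeffect}. It fixes the tables, because $\E^{S,T,Z}u_f=\E^{S,Z}u_f=0$ by (a). By \eqref{eq:factor} it then fixes $h$.

Symmetrically, some direction $u_g$ changes only $g$, and does so as $u$ does. The direction $\E^Zu$ changes only $p(z)$. So $u-\E^Zu-u_f-u_g$ changes only the fourth component. The derivatives of the four components can therefore be chosen separately, and their ranks add.

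\medskip\noindent
\emph{Complete models.}
The cuts $Z\le(S,Z)\le X$ form a chain. Near a generic point we can therefore fix $p(z)$ and $p(\omega\mid x)$, and vary $f$ and the row sums of the tables independently. By (b), the row sums fill an open subset of a product of simplices. By \eqref{eq:noeffect}, the probability
\[
p(y\mid z)=\sum_sp(s\mid z)\sum_xf(x\mid s,z)\,p(y\mid x)
\]
does not depend on $f$. For fixed $z$, the multinomial probabilities $p(s\mid z)$ are linearly independent functions of the row sums. So each inner sum is independent of $f$. By completeness, $p(y\mid x)$ depends on $x$ only through $(s,z)$. With (a) this gives $p(y\mid x)=p(t\mid s,z)\,g$, and hence $h=p(\omega\mid x,y)$. By continuity this holds for all $\theta$. \qed

\section{Finding the equivalence class}

\subsection{Swaps and reversals}

A floret is \emph{binomial} if its edges can be numbered $0,\dots,n$ so that its distribution is binomial with $n$ trials for every $\theta$.

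\begin{definition}[Swaps and reversals]
Suppose that two maximal nested representations agree outside the subtrees rooted at a vertex $v$, where they have florets $X$ and $Y$.

They differ by a \emph{swap} if $X$ and $Y$ are independent given $v$ for all $\theta$, one tree shows $X$ followed by $Y$, the other shows $Y$ followed by $X$, and the subtrees below these two levels agree.

They differ by a \emph{reversal} if, in the conditional model at $v$, the florets $X$ and $Y$ are the margins of a $2\times2$ table and these margins are free. The subtrees below $X$ and $Y$ may be any maximal representations of the corresponding conditional models.
\end{definition}

A swap only reorders two labels on each path through $v$. So it preserves the interpolating polynomial and the set of families carried by the florets. A reversal generally changes both.

\begin{theorem}\label{thm:class}
For a complete model the following hold.
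\begin{enumerate}
\item Two distinct prime cuts are independent for all $\theta$, or they are the margins of a $2\times2$ table and these margins are free.
\item Any two maximal nested representations are joined by a sequence of swaps and reversals.
\item If one maximal nested representation has no binomial floret, then swaps suffice. In that case all maximal nested representations have the same interpolating polynomial.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X\ne Y$ be prime cuts. Their common part is a cut, so it is trivial. Apply Theorem~\ref{thm:main}. If $k=0$, its last statement says that $X$ and $Y$ are independent.

If $k\ge1$, then $S^1_1$ is binomial. Its marginal scores lie in $\spn{1,S^1_1}\subseteq V$, so it is a nontrivial cut. Since $X$ is prime, $S^1_1$ and $X$ induce the same partition. The same holds for $T^1_1$ and $Y$. Merging the other rows and the other columns of $c^1$ proves the first statement.

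For the second we use induction on $\#\Omega$. Let $\T$ and $\T'$ be maximal, with root florets $X$ and $Y$. If $X=Y$, apply the induction hypothesis to the subtrees. If $X$ and $Y$ are free margins of a $2\times2$ table, the two trees differ by a reversal.

Otherwise $X$ and $Y$ are independent. For a direction $u$, the marginal score of $(X,Y)$ is then $\E^Xu+\E^Yu\in V$, so $(X,Y)$ is a cut. By Corollary~\ref{cor:cuts}, $Y$ is a cut of each conditional model given $X=x$. It has the same family there, so it is prime. The same holds with $X$ and $Y$ exchanged. By induction we can transform each subtree below the root of $\T$ into one with root floret $Y$. A swap then brings $Y$ to the root, and we are in the case $X=Y$.

If $\T$ has no binomial floret, the same induction never meets a reversal, because swaps create no binomial florets. This proves the third statement.
\end{proof}

\begin{example}
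Consider the Poisson family truncated to $\{0,1,2\}$, with weights $1,\theta,\theta^2/2$. It is complete and has rank one. It is prime, since a proper nontrivial cut would have a constant marginal or a constant conditional distribution. It is not binomial, since it satisfies no identity $p_j^2=4p_ip_k$ with distinct indices. So if a complete model has a nested representation with only such florets, swaps generate all its maximal representations. This holds however the florets depend on earlier events.
\end{example}

\subsection{The algorithm \texttt{NestedTrees}}

In \cite{gbrs} the candidate root florets are read from a primary decomposition. For a general model, Lemma~\ref{lem:cut} supplies them by the standard procedure of partition refinement. The input is the distribution $p_\theta$ and its Jacobian at one generic $\theta$.

\begin{enumerate}
\item If $\#\Omega=1$, return the tree with one vertex.
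\item Compute $\Pi=J(J^\top DJ)^{-1}J^\top D$, where the columns of $J$ are a basis of $V$ and $D=\operatorname{diag}(p_\theta)$.
\item Start from each partition of $\Omega$ into two blocks. Split the current blocks according to the values of the functions $\Pi\mathbf 1_C$, where $C$ runs over the current blocks. Repeat until nothing changes.
\item Keep the minimal partitions among the results.
\item For each of these, apply the algorithm to the conditional model on every block. Return all combinations of the resulting subtrees.
\end{enumerate}

\begin{proposition}
For generic $\theta$, \texttt{NestedTrees} returns exactly the maximal nested representations of the model.
\end{proposition}

\begin{proof}
There are finitely many events and partitions, so one generic $\theta$ decides the conditions of Lemma~\ref{lem:cut} for all of them. Step 3 ends with a partition $X$ for which $L(X)$ is $\Pi$-invariant, and this is a cut. Any cut that refines the starting partition also refines every later one. So Step 3 finds the coarsest cut refining the starting partition. A prime cut is obtained from any of its two-block coarsenings. Hence Step 4 gives exactly the prime cuts, and the claim follows by induction.
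\end{proof}

\subsection{Discussion}

Each refinement in Step 3 takes at most $\#\Omega$ rounds, but there are exponentially many starting partitions. The output of Step 4 can be equally large, since in the saturated model every two-block partition is a prime cut.

Our results compare whole families of distributions. They do not say that a single distribution determines a tree. They also leave out trees in which the parameters of a floret recur below it, as in a homogeneous Markov chain.

Every floret with two edges is binomial, so the third part of Theorem~\ref{thm:class} does not apply to binary variables. Theorem~\ref{thm:main} is still restrictive there, because it limits how the tables and their margins may vary with $Z$. The next section uses this.

\section{An application}

Let $G$ be an acyclic digraph on binary variables $X_1,\dots,X_m$. The \emph{logistic network} $M_G$ is the model in which the logit of $X_j$ given its parents is
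\[
w_{0j}+\sum_{i\in\mathrm{pa}(j)}w_{ij}x_i,
\]
with all weights free. It contains the independence model, so it is complete.

An edge $i\to j$ is \emph{covered} if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$. For unrestricted networks, reversals of covered edges generate the equivalence class \cite{chickering}. Call a covered edge \emph{shallow} if $i$ has at most one parent. Call an order of the variables \emph{admissible} if all its initial segments are cuts. This places no condition on the form of the conditional distributions.

\begin{proposition}
Reversing a shallow edge preserves $M_G$. The admissible orders of $M_G$ are exactly the topological orders of the graphs obtained from $G$ by successive reversals of shallow edges. In particular, $M_G=M_{G'}$ if and only if $G'$ is one of these graphs.
\end{proposition}

\begin{proof}
Let $i\to j$ be shallow. The conditional model of $(X_i,X_j)$ given the parents of $i$ consists of one or two $2\times2$ tables, with a common odds ratio and otherwise unrestricted. This description is symmetric in $i$ and $j$, which proves the first claim. Topological orders are clearly admissible.

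Any two admissible orders are joined by transpositions of neighbours through admissible orders. To see this, let $j$ be last in the second order. By Corollary~\ref{cor:cuts}, deleting $j$ from an initial segment of the first order leaves a cut. So $j$ can be moved to the end one step at a time, and we repeat with the remaining variables.

It now suffices to consider a topological order of $G$ in which $j$ immediately follows $i$, and whose transposition is admissible. If there is no edge $i\to j$, the new order is again topological. Suppose there is an edge. We show that it is shallow.

Let $Z$ be the vector of variables before $i$, and apply Theorem~\ref{thm:main} to the cuts $(Z,X_i)$ and $(Z,X_j)$. The variables $X_i$ and $X_j$ are generically dependent given $Z$, so $k\ge1$. Put $C=\{z:n_1(z)\ge1\}$. For $z\in C$, the vectors $S^1$ and $T^1$ take at most two values each. So $n_1(z)=1$ and the table is $2\times2$. Moreover $S^1_1$ is $X_i$ or $1-X_i$, and $T^1_1$ is $X_j$ or $1-X_j$.

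The table does not depend on $z\in C$. So the logit of $X_i$ given $z$ is the same linear form in the weights for all $z\in C$, up to sign. The coefficient of $w_{0i}$ fixes the sign. Hence the parents of $i$ are constant on $C$, and we may take $S^1_1=\mathbf 1_CX_i$. The same argument applies to the logit of $X_j$ given $z$ and $X_i=0$. So the variables in $\mathrm{pa}(j)\setminus\{i\}$ are constant on $C$, and we may take $T^1_1=\mathbf 1_CX_j$.

By (b), and by projecting along the given order, $V$ contains
\[
\mathbf 1_C\,(X_i-\E^ZX_i)\qquad\text{and}\qquad \mathbf 1_C\,(X_j-\E^{Z,X_i}X_j).
\]
These must be scores of the logistic regressions for $X_i$ and for $X_j$ respectively. So $\mathbf 1_C$ is an affine function of the parents of $i$, and also of the parents of $j$.

It follows that $C$ is defined by a single configuration of the parents of $i$. Its indicator is affine only if there is at most one such parent. Since $\mathrm{pa}(j)\setminus\{i\}$ is constant on $C$, it lies in $\mathrm{pa}(i)$. Since $\mathbf 1_C$ is a function of the parents of $j$, we have $\mathrm{pa}(i)\subseteq\mathrm{pa}(j)$. So the edge is shallow, and the new order is topological for the reversed graph.

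For the last claim, a logistic network and a topological order together determine the parent sets.
\end{proof}

On three variables all complete graphs therefore give the same logistic network, namely the model with no three-factor interaction. This includes the two graphs presented as inequivalent in \cite[Section~2]{gh}. On a complete graph with more variables, only the first three can be permuted. The position of every later variable is the same in all admissible orders, whatever local families are used.

\appendix
\section*{Appendix}

\subsection*{Two projections}

Let $P$ and $Q$ be orthogonal projections of a finite-dimensional Euclidean space. On the range of $P$, the operator $PQ$ is self-adjoint with eigenvalues in $[0,1]$. Its fixed vectors form the intersection of the two ranges. Hence $(PQ)^r$ converges to the projection onto that intersection. Also, on the range of $P$, the operator $PQ$ is a polynomial in $(PQ)^r$ for each $r\ge1$.

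Let $U$ be a subspace of the range of $Q$ with $QPU\subseteq U$. On $U$ the operator $QP$ is self-adjoint and has the same kernel as $P$. So $U=(U\cap\ker P)\oplus QPU$, and
\begin{equation}\label{eq:range}
PU=PQPU .
\end{equation}

\subsection*{Fibres of the Gauss map}

The following fact is classical \cite{ck}. We include its short proof.

\begin{lemma}\label{lem:gauss}
Let $F$ be a smooth submanifold of a finite-dimensional real vector space. Near a point where its Gauss map has locally constant rank, the fibres of that map are open pieces of affine subspaces.
\end{lemma}

\begin{proof}
Let $N$ be the kernel of the differential of the Gauss map. A tangent field $u$ lies in $N$ if and only if $D_uw$ is tangent for every tangent field $w$. Since brackets of tangent fields are tangent, it is equivalent that $D_wu$ be tangent for all such $w$.

Let $u$ and $u'$ lie in $N$. Then $D_uu'$ is tangent, and so is
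\[
D_wD_uu'=D_uD_wu'+D_{[w,u]}u' .
\]
Thus $D_uu'$ lies in $N$. The fibres are the integral manifolds of $N$, so they are totally geodesic in the ambient space.
\end{proof}

\end{document}
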